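\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\tr}{\operatorname{tr}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Price of Baseline Robustness\\ in Budget-Constrained Causal Bandits}
\author{Claude}
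\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that allocates promotions can trust its model of the untreated outcome
and regress on raw rewards, or distrust that model and learn from randomized
contrasts. The first approach can have logarithmic regret when the model is
right. The second survives any baseline. We ask how much of both guarantees one
learner can have.

We determine this trade-off for every context distribution, with linear treatment
effects, any number of priced actions, and a hard budget at which the fluid value
is smooth. The answer is a modulus of the fluid linear program. A one-parameter
pair-sampling rule attains it without knowing the context distribution or the
baseline error. The rule matches, up to a factor $D^2\log^3T$ for dimension $D$
and horizon $T$, every regret profile attainable on a neighborhood of the problem.

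For regular context densities, allowing regret $\Lambda$ under a correct model
gives regret $\widetilde O(\Lambda+\min\{T\zeta^2,\sqrt{T/\Lambda}\})$ under
baseline error $\zeta$, and this is optimal. Polylogarithmic regret is therefore
compatible with a $\widetilde O(\sqrt T)$ guarantee against all baselines. A
single gap in the context support can replace $\sqrt{T/\Lambda}$ by $T/\Lambda^2$.
The same guarantee then costs $T^{1/4}$, up to logarithms, even when the baseline
is known exactly.
\end{abstract}

\section{Introduction}

A platform that pays for promotions usually has a fitted model $\hat f$ of what
users do without one. It must decide how far to rely on that model while it
learns treatment effects online.

Lin, Yang and Mo~\cite{lym} implement both choices. Their Raw-Flex-CBwK comparator
fits a linear head to $Y-\hat f(X)$ for each action. Their DR-CATE-CBwK algorithm
uses action-centering and, with its farthest-pair rule, has regret
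$\widetilde O(Kd\sqrt T)$ under any bounded baseline. In their analysis of
action-centering, the quality of $\hat f$ affects only a variance.

For regret, more is at stake. A learner that trusts the baseline model learns from
every user, including those who receive the best action. An action-centered
learner learns only from users it randomizes, and some of them receive a worse
action. Robustness must therefore be paid for even when $\hat f$ turns out to be
right. This suggests a question.
\begin{quote}
If a learner may have regret $\Lambda$ when its baseline model is correct, how
small can it keep its regret when the model is wrong?
\end{quote}
A worst case over all problems hides the question, since both regrets are then of
order $\sqrt T$. We answer it separately for each context distribution and
parameter set.

We make three contributions.

(1) A priced-pair rule (Algorithm~\ref{alg:main}). It projects the raw regression
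onto the action-centered confidence set, and randomizes when the estimated loss is
small compared with a \emph{squared} confidence width. It respects the budget on
every path.

(2) Upper and lower bounds in terms of one static modulus
(Theorems~\ref{thm:upper} and~\ref{thm:lower}), without margin, density or
diversity conditions. Together they show that the rule nearly matches any
competitor at all levels of baseline error at once, even a competitor designed for
the true context distribution (Corollary~\ref{cor:universal}).

(3) Two explicit frontiers (Theorem~\ref{thm:frontier}). Write $R_0$ and
$R_\infty$ for regret under a correct and an arbitrary baseline. Up to logarithms,
regular problems have the frontier $R_0R_\infty^2\asymp T$. A problem with a gap in
its support has $R_0^2R_\infty\asymp T$. Both satisfy the usual margin condition
and their frontiers end at the same minimax rate, so neither property determines
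the price of robustness.

\section{Related Work}

Action-centering is due to Greenewald et al.~\cite{greenewald}. Krishnamurthy, Wu
and Syrgkanis~\cite{bose} obtained $\widetilde O(d\sqrt T)$ regret under an
arbitrary baseline, and Kim, Kim and Oh~\cite{kko} gave sharper bounds for a fixed
action set. Lin, Yang and Mo~\cite{lym} added the budget. We use their model and
their balanced-pair pseudo-outcome. None of these rates improves when the baseline
model is correct.

With a correct linear reward model, margin and diversity conditions give
logarithmic regret~\cite{gz,bbk}. For knapsack problems, Ma, Xia and
Jiang~\cite{mxj} use a Lagrangian margin condition, and Xu~\cite{xu} obtains
$O(\log^3T)$ regret by re-solving. These guarantees assume the reward model.
Methods that adapt to general misspecification pay a term proportional to
$\zeta T$~\cite{fgmz}. On regular problems our bound is polylogarithmic at
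$\zeta=0$ and grows as $\min\{T\zeta^2,\sqrt T\}$, because the error is shared by
all actions.

Pareto frontiers for adaptation are known for favored arms~\cite{lattimore},
smoothness~\cite{hadiji} and nested policy classes~\cite{mz}. The closest in spirit
concern causal bandits that may or may not have an observed
d-separator~\cite{bwr,lar}. Those frontiers are worst cases over broad classes,
whereas ours depends on the context distribution. Tie-breaker designs~\cite{ov,mo}
study a static trade-off between allocation value and information.

Our modulus draws on the Graves--Lai program~\cite{gl}, the between-class modulus of
Cai and Low~\cite{cl}, and the constrained decision-estimation
coefficient~\cite{fgh}. Here one regret is constrained and another is minimized,
and the baseline class has no finite covering number. Pricing information against
estimated loss is familiar from log-determinant exploration~\cite{fgmz} and
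information-directed pair sampling~\cite{kk}. We also borrow limited-translation
estimation~\cite{em}, determinant-based epochs~\cite{aps}, and re-solving at the
remaining budget rate~\cite{jk}.

\section{Problem Setting}

\subsection{Outcomes and the Baseline Model}

Contexts $X_t\in\R^d$ are i.i.d.\ with unknown law $P_X$ and $\|X_t\|\le1$. The
actions are a control $a_0$ and promotions $a_1,\dots,a_K$. Costs
$c(x,a)\in[0,1]$ are known, and $c(x,a_0)=0$. Let
\[
z(x,a)=e_a\otimes x\in\R^{Kd},\qquad y(x,a)=(z(x,a),x)\in\R^{D},\qquad D=(K+1)d,
\]
with $e_{a_0}=0$. We subtract $\hat f$ from every outcome and write $f$ for the
baseline that remains.

\begin{assumption}[Outcomes]\label{ass:model}
$Y_t=f(X_t)+z(X_t,A_t)^\top\theta^\star+\xi_t$. The parameter $\theta^\star$ lies in
a known compact subset $\Theta$ of the unit ball, $|f|\le F$ for a known $F\ge1$,
and $\xi_t$ is standard Gaussian, independent of the past, the context and the
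action.
\end{assumption}

For example, $\Theta$ may be the confidence region of an offline warm start.
Gaussianity is used only for lower bounds. The upper bounds need only
conditionally $1$-sub-Gaussian noise.

The working model of Raw-Flex-CBwK is that $f$ is linear. We measure its error by
\[
\cF(F,\zeta)=\Big\{f:\ |f|\le F,\ \min_{\|\gamma\|\le F}
\E\big(f(X)-X^\top\gamma\big)^2\le\zeta^2\Big\}.
\]
Thus $\zeta=0$ is a correct model and $\zeta=\infty$ is an arbitrary baseline.

\subsection{Budget and Regret}

Total spend may never exceed $B=\rho T$, where $\rho\in(0,1]$. A stationary policy
$\pi$ has value $J_\theta(\pi)=\E_\pi z(X,A)^\top\theta$ and cost
$\Cost(\pi)=\E_\pi c(X,A)$. Call it \emph{$b$-feasible} if $\Cost(\pi)\le b$. Let
$\OPT(\theta,b)$ be the best value of a $b$-feasible policy, and set
\[
r_{\theta,b}(\pi)=\OPT(\theta,b)-J_\theta(\pi),\qquad
R(T)=T\,\OPT(\theta^\star,\rho)-\E\sum_{t\le T}z(X_t,A_t)^\top\theta^\star .
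\]
For $b>0$, strong duality~\cite[Proposition~B.4]{lym} gives
\begin{equation}\label{eq:dual}
\OPT(\theta,b)=\min_{\lambda\ge0}\Big\{\lambda b+
\E\max_a\big(z(X,a)^\top\theta-\lambda c(X,a)\big)\Big\},
\end{equation}
and both the primal and the dual optimum are attained.

\begin{assumption}[Smooth budget value]\label{ass:budget}
There are $\lambda^\star\in[0,1/\rho]$ and $L<\infty$ such that
$\OPT(\theta^\star,b)\ge\OPT(\theta^\star,\rho)+\lambda^\star(b-\rho)-L(b-\rho)^2$
for all $b\ge0$.
\end{assumption}

This excludes kinks, at which even a learner that knows $\theta^\star$ can trail
the fluid benchmark by order $\sqrt T$. For each $\theta^\star$ it holds at almost
every $\rho$, because $\OPT(\theta^\star,\cdot)$ is bounded and concave, and hence
has a second-order expansion almost everywhere.

\subsection{Hidden Perturbations}

Fix $\eta\in(0,1/2]$, which is used only in the analysis. Let
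$I=[(1-\eta)\rho,(1+\eta)\rho]$, and define the second difference
\[
\Delta_b(\theta,v)=\OPT(\theta+v,b)+\eta^{-1}\OPT(\theta-\eta v,b)
-(1+\eta^{-1})\OPT(\theta,b).
\]
Since $\OPT(\cdot,b)$ is convex and $1$-Lipschitz, $0\le\Delta_b(\theta,v)\le2\|v\|$.
Since $J_\theta$ is linear in $\theta$, every policy satisfies
\begin{equation}\label{eq:identity}
r_{\theta+v,b}(\pi)+\eta^{-1}r_{\theta-\eta v,b}(\pi)
=\Delta_b(\theta,v)+(1+\eta^{-1})\,r_{\theta,b}(\pi).
\end{equation}
All three regrets are nonnegative when $\pi$ is $b$-feasible. This identity drives
both the upper and the lower bound.

A policy has a centered and a raw information matrix,
\[
M(\pi)=\E\,\mathrm{Cov}_\pi\big(z(X,A)\mid X\big),\qquad
N(\pi)=\E_\pi\,y(X,A)y(X,A)^\top .
\]

\begin{definition}[Modulus]\label{def:modulus}
Let $\Lambda\ge1$ and $\chi\in[0,\infty]$. Consider an integer $1\le n\le T$, a rate
$b\in I$, and vectors $\theta$ and $w=(v,g)$ with $\theta,\theta+v\in\Theta$ and
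$\|g\|\le2F$. The tuple $(n,b,\theta,w)$ is \emph{$(\Lambda,\chi)$-hidden} if every
$b$-feasible policy with $n\,r_{\theta,b}(\pi)\le\Lambda$ satisfies
\begin{equation}\label{eq:hidden}
n\,v^\top M(\pi)v\le1\qquad\text{and}\qquad n\,w^\top N(\pi)w\le1+\chi .
\end{equation}
Let $\Psi_\chi(\Lambda)$ be the supremum of $n\Delta_b(\theta,v)$ over hidden tuples.
\end{definition}

Here $\chi$ is the total squared baseline error over the horizon. The modulus is
the largest loss caused by a change in treatment effects that no experiment of
regret $\Lambda$ can tell apart from such an error. It is nondecreasing in $\chi$.

We write $\ell=\log(2T)$. The symbol $\lesssim$ hides constants that depend only on
$F$, $\rho$, $\eta$ and $L$.

\section{Algorithm}

The learner chooses a pair of actions in each round, possibly the same action
twice, and plays one of the two by a fair coin. Its only tuning parameter is the
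regret allowance $\Lambda\ge1$.

\subsection{Two Regressions and a Projection}

Let $(a_t^+,a_t^-)$ be the pair and let the sign $\sigma_t\in\{\pm1\}$ select the
action. Put $d_t=z(X_t,a_t^+)-z(X_t,a_t^-)$ and $y_t=y(X_t,A_t)$. The centered and
raw ridge estimates are
\begin{align*}
V_t&=\mathrm{Id}+\sum_{s\le t}d_sd_s^\top,&
\tilde\theta_t&=V_t^{-1}\sum_{s\le t}2\sigma_sY_s\,d_s,\\
U_t&=\mathrm{Id}+\sum_{s\le t}y_sy_s^\top,&
\tilde w_t&=U_t^{-1}\sum_{s\le t}Y_s\,y_s .
\end{align*}
Set $\beta=C_0F\sqrt{D\ell}$, where $C_0$ is a sufficiently large absolute constant.
When an epoch starts in round $t$, freeze $V=V_{t-1}$ and $U=U_{t-1}$ and compute
\begin{equation}\label{eq:project}
(\hat\theta,\hat\gamma)\in\argmin\Big\{\|(\theta,\gamma)-\tilde w_{t-1}\|_U:\
\theta\in\Theta,\ \|\gamma\|\le F,\ \|\theta-\tilde\theta_{t-1}\|_V\le\beta\Big\}.
\end{equation}
If the program is infeasible, drop its last constraint. The program is convex
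whenever $\Theta$ is.

\subsection{The Priced-Pair Rule}

Let $\mu=16\beta^2\Lambda$ and
\[
\iota(x,a,a')=\|z(x,a)-z(x,a')\|_{V^{-1}}^2
+\tfrac12\|y(x,a)\|_{U^{-1}}^2+\tfrac12\|y(x,a')\|_{U^{-1}}^2 .
\]
At budget price $\lambda$, the rule chooses a pair that maximizes
\begin{equation}\label{eq:score}
\tfrac12\big(z(x,a)+z(x,a')\big)^\top\hat\theta
-\tfrac\lambda2\big(c(x,a)+c(x,a')\big)+\mu\,\iota(x,a,a').
\end{equation}
The active set of~\cite{lym} compares an estimated gap with a confidence width.
The score \eqref{eq:score} compares it with a squared width. Squared widths sum to
$O(D\ell)$, so $\mu$ directly controls the total estimated loss from exploration.

\subsection{Budget Control}\label{sec:control}

The learner keeps an account $B_t$ and targets the rate $b_t=B_t/(T-t+1)$. Let
$\widehat\Cost$ be the mean cost of a rule over the earlier contexts of the current
epoch. Take the least $\lambda_t\ge0$ at which the cheapest maximizers of
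\eqref{eq:score} have $\widehat\Cost\le b_t$. If $\lambda_t=0$, use those
maximizers. Otherwise mix the cheapest and the most expensive maximizers so that
$\widehat\Cost=b_t$. Appendix~\ref{app:budget} checks that this is possible.

Let $\pi_t$ be the resulting action policy, which is determined by the history
$\cH_{t-1}$. The account is charged the realized cost plus the slack
$s_t=b_t-\widehat\Cost(\pi_t)\ge0$. By construction, $\lambda_ts_t=0$.

\begin{algorithm}[t]
\caption{Priced-pair learning under a hard budget.}\label{alg:main}
\begin{algorithmic}[1]
\Require Budget $B$, horizon $T$, set $\Theta$, bound $F$, allowance $\Lambda\ge1$.
\State $B_1\gets B$.
\For{$t=1,\dots,T$}
  \State If $B_t<1$ or $t=T$, set $t^\dagger\gets t$ and play $a_0$ in all remaining rounds.
  \If{$t=1$ or $\det V_{t-1}\det U_{t-1}>2\det V\det U$}
    \State Start an epoch: freeze $V$ and $U$, and solve \eqref{eq:project}.
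    \State Use the pair $(a_0,a_0)$ and set $s_t\gets b_t$.
  \Else
    \State Calibrate $\lambda_t$ and $s_t$ as in Section~\ref{sec:control}, and choose the pair by \eqref{eq:score}.
  \EndIf
  \State Draw $\sigma_t$, play the selected action, and update both regressions.
  \State $B_{t+1}\gets B_t-c(X_t,A_t)-s_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The unspent budget is always at least $B_t$, and a priced action is played only if
$B_t\ge1$. The budget therefore holds on every path.

\section{Theoretical Analysis}

\subsection{Regret at Every Baseline Error}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{ass:model} and~\ref{ass:budget}, for every $P_X$, every
$\zeta\in[0,\infty]$ and every $f\in\cF(F,\zeta)$, Algorithm~\ref{alg:main} satisfies
\[
R(T)\lesssim D^2\ell^3\big(\Lambda+\Psi_{T\zeta^2}(\Lambda)\big).
\]
\end{theorem}

The idea is that the learner's own estimation error is a hidden perturbation. If a
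cheap experiment could expose it, that experiment would have beaten the chosen rule
in \eqref{eq:score}. The proof uses two lemmas, which are proved in the appendix.

\begin{lemma}[Confidence]\label{lem:conf}
Let $\gamma^\star$ witness $f\in\cF(F,\zeta)$ and let $\chi=T\zeta^2$. With
probability at least $1-1/T$, in every epoch the error
$w=(v,g)=(\theta^\star-\hat\theta,\gamma^\star-\hat\gamma)$ satisfies
$\|v\|_V^2\le4\beta^2$ and $\|w\|_U^2\le8\beta^2(1+\chi)$. On every path there are
$O(D\ell)$ epochs, and the frozen matrices satisfy
$\sum_{t<t^\dagger}(\|d_t\|_{V^{-1}}^2+\|y_t\|_{U^{-1}}^2)=O(D\ell)$.
\end{lemma}

\begin{lemma}[Pacing]\label{lem:pace}
Let $\bar b_t=\Cost(\pi_t)+s_t$. Each of
\[
\E\sum_{t<t^\dagger}(\bar b_t-\rho)^2,\qquad
\E\,(T+1-t^\dagger),\qquad
\E\sum_{t<t^\dagger}(\rho-\bar b_t)
\]
is $\lesssim D\ell^3$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
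Write $\chi=T\zeta^2$ and $\Psi=\Psi_\chi(\Lambda)$. For $t<t^\dagger$, let
\[
\varepsilon_t=\mu\,\E\big[\|d_t\|_{V^{-1}}^2+\|y_t\|_{U^{-1}}^2\mid\cH_{t-1}\big]
\]
be the expected bonus in \eqref{eq:score}. Work on the event of
Lemma~\ref{lem:conf}. Fix a round $t<t^\dagger$ that does not start an epoch and has
$b:=\bar b_t\in I$.

\emph{Optimality of the pair rule.}
Let $\pi$ be $b$-feasible. Drawing both members of the pair independently from
$\pi$ preserves its value and cost, and gives
\[
\iota(\pi):=\E\,\iota(X,A,A')=2\tr\big(V^{-1}M(\pi)\big)+\tr\big(U^{-1}N(\pi)\big).
\]
Our rule maximizes \eqref{eq:score} at every context. Moreover,
$\lambda_t\Cost(\pi)\le\lambda_tb=\lambda_t\Cost(\pi_t)$. Hence
$J_{\hat\theta}(\pi)+\mu\iota(\pi)\le J_{\hat\theta}(\pi_t)+\varepsilon_t$.
Applying this to an optimal $\pi$, and then using that $\pi_t$ is $b$-feasible, we
obtain
\begin{equation}\label{eq:key}
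r_{\hat\theta,b}(\pi_t)\le\varepsilon_t,\qquad
\mu\,\iota(\pi)\le r_{\hat\theta,b}(\pi)+\varepsilon_t
\quad\text{for every $b$-feasible }\pi .
\end{equation}

\emph{The estimation error is hidden.}
Suppose $\varepsilon_t\le1$ and put $n=\min\{T,\lfloor\Lambda/\varepsilon_t\rfloor\}$.
Then $n\ge1$, $n\varepsilon_t\le\Lambda$ and $1/n\le1/T+2\varepsilon_t/\Lambda$. If
$\pi$ is $b$-feasible with $n\,r_{\hat\theta,b}(\pi)\le\Lambda$, then \eqref{eq:key}
gives $n\iota(\pi)\le2\Lambda/\mu=1/(8\beta^2)$. Therefore
\[
n\,v^\top M(\pi)v\le\|v\|_V^2\,n\iota(\pi)\le1,\qquad
n\,w^\top N(\pi)w\le\|w\|_U^2\,n\iota(\pi)\le1+\chi .
\]
So $(n,b,\hat\theta,w)$ is hidden, and $\Delta_b(\hat\theta,v)\le\Psi/n$. Since
$\hat\theta+v=\theta^\star$, equations \eqref{eq:identity} and \eqref{eq:key} yield
\begin{equation}\label{eq:onestep}
r_{\theta^\star,\bar b_t}(\pi_t)\le\frac\Psi T+
\Big(\frac{2\Psi}\Lambda+1+\frac1\eta\Big)\varepsilon_t .
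\end{equation}
The left side never exceeds $2$, so \eqref{eq:onestep} also holds when
$\varepsilon_t>1$.

\emph{Summation.}
Lemma~\ref{lem:conf} gives
$\E\sum_{t<t^\dagger}\varepsilon_t\lesssim\mu D\ell\lesssim D^2\ell^2\Lambda$. We charge
regret $2$ to each round excluded above. There are $O(D\ell)$ epoch starts. The
confidence failure accounts for at most one round in expectation. By
Lemma~\ref{lem:pace} and $\one\{\bar b_t\notin I\}\le(\bar b_t-\rho)^2/(\eta\rho)^2$,
the expected number of rounds with $\bar b_t\notin I$ is $\lesssim D\ell^3$. Thus
\[
\E\sum_{t<t^\dagger}r_{\theta^\star,\bar b_t}(\pi_t)
\lesssim D^2\ell^2(\Lambda+\Psi)+D\ell^3 .
\]
Finally, Assumption~\ref{ass:budget} and $\OPT(\theta^\star,\rho)\le1$ give
\[
R(T)\le\E\,(T+1-t^\dagger)+\E\sum_{t<t^\dagger}
\Big[r_{\theta^\star,\bar b_t}(\pi_t)+\lambda^\star(\rho-\bar b_t)
+L(\bar b_t-\rho)^2\Big].
\]
Lemma~\ref{lem:pace} bounds the remaining terms.
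\end{proof}

\subsection{The Cost of Baseline Robustness}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $(n,b,\theta,w)$ be $(\Lambda,\chi)$-hidden, with $w=(v,g)$. Consider any
algorithm for horizon $n$ and hard budget $nb$ whose regret is at most $\Lambda$
when $\theta^\star=\theta$ and $f=0$. There are
$\theta^\star\in\{\theta+v,\theta-\eta v\}$ and
$f\in\cF\big(\max\{\|v\|,\|g\|\},\sqrt{\chi/n}\big)$ under which its regret is at least
\[
c_0\big(\eta\,n\Delta_b(\theta,v)-4\big),
\]
where $c_0>0$ is an absolute constant. The algorithm may depend on $P_X$ and on the
tuple.
\end{theorem}

\begin{proof}
Let $\PP_0$ be the law of the interaction under $(\theta,0)$, and let
$\pi(a\mid x)=n^{-1}\sum_t\PP_0(A_t=a\mid X_t=x)$. This policy is $b$-feasible and
has $n\,r_{\theta,b}(\pi)\le\Lambda$, so it satisfies \eqref{eq:hidden}.

We first build a baseline that cancels the change in treatment effects, on average
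over the algorithm's own actions. Put
\[
\bar z(x)=\sum_a\pi(a\mid x)z(x,a),\qquad m(x)=\bar z(x)^\top v+x^\top g,\qquad
f_1(x)=x^\top g-\omega\,m(x).
\]
Here $\omega=\min\{1,\sqrt{\chi/n}/\|m\|_{L^2(P_X)}\}$, with $\omega=1$ if the norm
vanishes. The function $f_1$ is within $\sqrt{\chi/n}$ of $x^\top g$ in $L^2(P_X)$.
It is also a convex combination of $x^\top g$ and $-\bar z^\top v$. So $f_1$ and
$-\eta f_1$ belong to the stated class.

Let $\PP_+$ and $\PP_-$ be the laws under $(\theta+v,f_1)$ and
$(\theta-\eta v,-\eta f_1)$. Passing from $\PP_0$ to $\PP_+$ shifts the conditional
mean outcome by $(z-\bar z)^\top v+(1-\omega)m$. Jensen's inequality gives
$n\|m\|_{L^2}^2\le n\,w^\top N(\pi)w\le1+\chi$, and hence
$n(1-\omega)^2\|m\|_{L^2}^2\le1$. By the chain rule,
\[
\mathrm{KL}(\PP_0\|\PP_+)=\tfrac n2\big(v^\top M(\pi)v+(1-\omega)^2\|m\|_{L^2}^2\big)\le1,
\qquad \mathrm{KL}(\PP_0\|\PP_-)\le\eta^2\le1 .
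\]

Next we write regret as the mean of a nonnegative variable. For a parameter
$\vartheta$, let $\lambda_\vartheta$ attain \eqref{eq:dual} at rate $b$, and define
\[
G_\vartheta(x)=\lambda_\vartheta b+\max_a\big(z(x,a)^\top\vartheta-\lambda_\vartheta c(x,a)\big),
\qquad
Z_\vartheta=\sum_{t\le n}\big(G_\vartheta(X_t)-z(X_t,A_t)^\top\vartheta\big).
\]
The hard budget gives $Z_\vartheta\ge0$ on every path. When $\theta^\star=\vartheta$,
the mean of $Z_\vartheta$ is the regret. As in \eqref{eq:identity}, the action terms
cancel in
\[
Z_{\theta+v}+\eta^{-1}Z_{\theta-\eta v}-(1+\eta^{-1})Z_\theta=\sum_{t\le n}H(X_t),
\qquad H=G_{\theta+v}+\eta^{-1}G_{\theta-\eta v}-(1+\eta^{-1})G_\theta .
\]
We have $\E H(X)=\Delta_b(\theta,v)$. Each $G_\vartheta$ ranges over an interval of
length $\|\vartheta\|$, so $H$ ranges over one of length $2+3/\eta\le4/\eta$.

Feige's inequality~\cite[Theorem~1]{feige} states that a sum $S$ of independent
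nonnegative variables, each of mean at most $1$, has $\PP(S<\E S+1)\ge1/13$. Apply it
to $\frac\eta4(\sup H-H(X_t))$. With $\PP_0$-probability at least $1/13$, we get
$\sum_tH(X_t)\ge n\Delta_b(\theta,v)-4/\eta$, and then
\[
Z_{\theta+v}+Z_{\theta-\eta v}\ge\eta\,n\Delta_b(\theta,v)-4 .
\]
One of these two variables is therefore at least half the right side on an event of
$\PP_0$-probability $p\ge1/26$. Let $q$ be the probability of that event under the
corresponding law $\PP_\pm$. Data processing gives $p\log(1/q)\le1+\log2$, so $q$ is
at least an absolute constant. Nonnegativity of $Z_\vartheta$ completes the proof.
\end{proof}

To combine the two bounds, call a nondecreasing function
$\mathsf R:[0,\infty]\to[1,\infty)$ \emph{attainable} if the following holds for
each $n\le T$ and $b\in I$. Some algorithm with horizon $n$ and budget $nb$ has
regret at most $\mathsf R(\chi)$, simultaneously for all $\chi$, all
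$f\in\cF(2F,\sqrt{\chi/n})$, and all $\theta^\star$ within distance $2\eta$ of
$\Theta$. These algorithms may be designed for $P_X$.

\begin{corollary}[Optimality for every context distribution]\label{cor:universal}
Let $\mathsf R$ be attainable. Under Assumptions~\ref{ass:model}
and~\ref{ass:budget}, Algorithm~\ref{alg:main} with $\Lambda=\mathsf R(0)$ satisfies
\[
R(T)\lesssim D^2\ell^3\,\mathsf R(T\zeta^2)
\qquad\text{for all }\zeta\in[0,\infty]\text{ and }f\in\cF(F,\zeta).
\]
\end{corollary}

\begin{proof}
Applying Theorem~\ref{thm:lower} to every hidden tuple gives
$\mathsf R(\chi)\ge c_0(\eta\Psi_\chi(\Lambda)-4)$. Since
$\mathsf R(\chi)\ge\Lambda\ge1$, it follows that
$\Lambda+\Psi_\chi(\Lambda)\lesssim\mathsf R(\chi)$. Now apply Theorem~\ref{thm:upper}.
\end{proof}

The learner needs only the single number $\mathsf R(0)$ to match the whole profile.
The comparison is local-minimax in form, since the competitor must also handle
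nearby parameters and budget rates, shorter horizons, and twice the baseline range.
The results of the next section need none of these enlargements.

\section{Explicit Frontiers}

We now evaluate the modulus. In this section constants may also depend on $K$, $d$,
the costs, $\Theta$, and the margin and regularity constants.

\subsection{Margin Conditions}

Given $(\theta,b)$, fix an optimal price $\lambda$ in \eqref{eq:dual}. Let
$S_a(x)=z(x,a)^\top\theta-\lambda c(x,a)$, let $a^*(x)$ maximize this score, and let
$\gap_a=S_{a^*}-S_a$. Then
\begin{equation}\label{eq:gap}
r_{\theta,b}(\pi)=\E_\pi\gap_A(X)+\lambda\big(b-\Cost(\pi)\big).
\end{equation}
The problem has \emph{margin exponent} $\alpha\ge0$ if
$\PP(\min_{a\ne a^*}\gap_a\le h)\lesssim h^\alpha$ for all $h>0$, uniformly over
$\theta\in\Theta$ and $b\in I$. In that case every $b$-feasible policy has
\begin{equation}\label{eq:deviate}
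\PP_\pi(A\ne a^*)\lesssim\inf_{h>0}\big\{h^\alpha+r_{\theta,b}(\pi)/h\big\}
\lesssim r_{\theta,b}(\pi)^{\alpha/(1+\alpha)} .
\end{equation}

\begin{proposition}\label{prop:margin}
With margin exponent $\alpha$,
$\Psi_\infty(\Lambda)\lesssim T^{1/(2+\alpha)}+T/\Lambda^{1+\alpha}$.
\end{proposition}

Every problem has margin exponent $0$, so $\Lambda=\sqrt T$ recovers the horizon
dependence of~\cite{lym}.

\begin{proof}
Fix a hidden tuple. Let $\pi^0,\pi^+,\pi^-$ be optimal at rate $b$ for $\theta$,
$\theta+v$ and $\theta-\eta v$, and put $m=J_v(\pi^+)-J_v(\pi^-)$. Then
\[
0\le\Delta_b(\theta,v)=m-r_{\theta,b}(\pi^+)-\eta^{-1}r_{\theta,b}(\pi^-).
\]
So $\Delta_b(\theta,v)$ and both regrets are at most $m$, and we may assume $m>0$.
Draw $A^\pm\sim\pi^\pm$ independently given $X$, and let
$Q=\E[((z(X,A^+)-z(X,A^-))^\top v)^2]$. By Cauchy--Schwarz and \eqref{eq:deviate},
\[
m^2\le Q\,\PP(A^+\ne A^-)\lesssim Q\,m^{\alpha/(1+\alpha)} .
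\]
Let $s=\min\{1,\Lambda/(nm)\}$ and $\pi=(1-s)\pi^0+\frac s2(\pi^++\pi^-)$. This policy
is $b$-feasible with $n\,r_{\theta,b}(\pi)\le\Lambda$. Variance is concave under
mixing, so $v^\top M(\pi)v\ge sQ/4$. Thus \eqref{eq:hidden} gives
$ns\,m^{(2+\alpha)/(1+\alpha)}\lesssim1$. If $s=1$, then
$nm\lesssim n^{1/(2+\alpha)}$. Otherwise $m\lesssim\Lambda^{-1-\alpha}$.
\end{proof}

\subsection{Regular and Split Supports}

In both problems below, $X=(1,\tilde X)/\sqrt2$ with $\|\tilde X\|\le1$, and we view
scores as functions of the value $u$ of $\tilde X$. Costs depend only on the action.

\emph{Regular problems.}
Let $d\ge3$, let the costs be distinct, and let $\Theta$ have nonempty interior. For
some $\delta>0$, let $\tilde X$ have a density $p\le1/\delta$. For every
$\theta\in\Theta$ and $b\in I$, we require each pair $a\ne a'$ to be of one of two
kinds, with at least one pair of the second kind.
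\begin{itemize}
\item \emph{Separated:} $\gap_a+\gap_{a'}\ge\delta$ almost surely.
\item \emph{Adjacent:} $\|\nabla(S_a-S_{a'})\|\ge\delta$, and there is a ball of
radius $\delta$, centered on the hyperplane $\{S_a=S_{a'}\}$, on which $p\ge\delta$
and the best score is $\max\{S_a,S_{a'}\}$.
\end{itemize}
An example is one unit-cost promotion with $\tilde X$ uniform on the ball,
$\rho\le1/2$, and $\Theta$ a small ball around a positive, nonconstant effect. The
budget binds in this example.

\emph{The split problem.}
Let $K=1$, and let $\tilde X$ be uniform on $[-1,-\frac12]\cup[\frac12,1]$. The set
$\Theta$ consists of the effects $(u-k)/2$ with $|k|\le\frac34$. The promotion costs
$\frac12$ and $\rho=1$, so the budget is slack.

Both kinds of problem have margin exponent $1$, because their densities are bounded
and near-ties occur only in thin slabs.

\begin{theorem}[Two frontiers]\label{thm:frontier}
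Let $\Gamma(\Lambda)=\sqrt{T/\Lambda}$ for a regular problem, and
$\Gamma(\Lambda)=T/\Lambda^2$ for the split problem. There are constants
$\Lambda_0,c_1,C_1>0$ such that the following holds for
$\Lambda_0\le\Lambda\le T^{1/3}$ and all $\zeta\in[0,\infty]$.

(a) For all $\theta^\star\in\Theta$ and $f\in\cF(F,\zeta)$, Algorithm~\ref{alg:main} has
\[
R(T)\le C_1\ell^3\big(\Lambda+\min\{T\zeta^2,\Gamma(\Lambda)\}\big).
\]

(b) Suppose an algorithm has $R(T)\le\Lambda$ for all $\theta^\star\in\Theta$ when
$f=0$. Then, for some $\theta^\star\in\Theta$ and $f\in\cF(F,\zeta)$,
\[
R(T)\ge c_1\min\{T\zeta^2,\Gamma(\Lambda)\}-C_1 .
\]
\end{theorem}

\begin{table}[ht]
\centering
\caption{Best regret against arbitrary baselines, up to logarithmic factors.}
\label{tab:frontier}
\begin{tabular}{lccc}
\toprule
Regret allowed under a correct model & $\mathrm{polylog}\,T$ & $T^{1/4}$ & $T^{1/3}$\\
\midrule
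Regular problems & $T^{1/2}$ & $T^{3/8}$ & $T^{1/3}$\\
Split problem & $T$ & $T^{1/2}$ & $T^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:frontier} lists three points on each frontier. A regular problem has
many users close to the decision boundary, and randomizing them is cheap. In the
split problem, the boundary can lie just outside the support. Every randomization
then has a definite cost, although a small error already misallocates users.

\begin{proof}
We verify Assumption~\ref{ass:budget}, show that
$\Psi_\chi(\Lambda)\lesssim\min\{1+\chi,\Gamma(\Lambda)\}$, and construct a hidden
tuple of this order with $n=T$ and $b=\rho$. The tuple will have $g=0$,
$\|v\|\le1$ and $\theta-\eta v\in\Theta$. Theorems~\ref{thm:upper}
and~\ref{thm:lower}, with $\chi=T\zeta^2$, then give both claims.

Write $v_a$ for block $a$ of $v$, with $v_{a_0}=0$, and let
$q_{aa'}=x^\top(v_a-v_{a'})$. Use the optimal price for $\theta$ in \eqref{eq:dual} to
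bound $\OPT(\theta+v,b)$ and $\OPT(\theta-\eta v,b)$ from above. The terms
$\E X^\top v_{a^*}$ cancel, which leaves
\begin{equation}\label{eq:curv}
\begin{aligned}
\Delta_b(\theta,v)
&\le\E\max_a(q_{aa^*}-\gap_a)+\E\max_a(-q_{aa^*}-\gap_a/\eta)\\
&\le2\sum_a\E\big[|q_{aa^*}|\,\one\{\gap_a\le|q_{aa^*}|\}\big].
\end{aligned}
\end{equation}
Ties for the best score have probability zero, so the optimal policy $\pi^0$ plays
$a^*$.

\emph{Regular problems: budget smoothness.}
For an adjacent pair, let $u_0$ be the center of its ball. For $h\le\delta/2$, let
$\mathcal C_h$ be the cylinder centered at $u_0$ with radius $\delta/2$ along the tie
hyperplane and half-height $h$ across it. To \emph{switch} on a subset of
$\mathcal C_h$ means to replace $a^*$ there by the other member of the pair, with
probability $\delta/(2p(u))\le\frac12$. The probability mass moved is $\delta/2$
times the volume of the subset, and the expected gap is $O(h^2)$.

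Switching on one half of $\mathcal C_h$ changes the cost by a fixed nonzero multiple
of $h$, and the two halves give opposite signs. By \eqref{eq:gap}, this proves
Assumption~\ref{ass:budget} for $b$ near $\rho$, with $\lambda^\star$ the optimal
price. That price is at most $1/\rho$ by \eqref{eq:dual}. Since $0\le\OPT\le1$,
enlarging $L$ covers all other $b$.

\emph{Regular problems: upper bound on the modulus.}
Fix a hidden tuple. Since $\Delta_b(\theta,v)\le4$, we may assume $n\ge\Lambda_0$.
Consider the policy that plays each promotion with probability $b/(4K)$, and mix it
into $\pi^0$ with weight $\min\{1,\Lambda/(2n)\}$. As $\E XX^\top$ is nonsingular,
\eqref{eq:hidden} gives $\|v\|^2\lesssim1/\min\{n,\Lambda\}\le1/\Lambda_0$. For large
$\Lambda_0$, separated pairs therefore contribute nothing to \eqref{eq:curv}.

For an adjacent pair, let $q^\parallel(u)$ be the value of $q_{aa'}$ at the
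projection of $u$ onto the tie hyperplane. Put
$\epsilon=\sup_{\|u\|\le1}|q^\parallel(u)|$. For large $\Lambda_0$ we have
$\|\nabla q_{aa'}\|\le\delta/2$, and so
\[
|q_{aa'}|\le\epsilon+\tfrac12|S_a-S_{a'}| .
\]
On the event in \eqref{eq:curv}, both $|S_a-S_{a'}|$ and $|q_{aa'}|$ are then at most
$2\epsilon$. This event has probability $O(\epsilon)$, so the pair contributes
$O(\epsilon^2)$.

We bound $\epsilon$ in two ways. First, switch on all of $\mathcal C_h$, with $h$ a
small multiple of $\min\{1,\sqrt{\Lambda/n}\}$. The cost is unchanged and the regret
is at most $\Lambda/n$. Symmetry of the cylinder and equivalence of norms on affine
functions give
\[
v^\top M(\pi)v\ge\frac\delta4\int_{\mathcal C_h}q_{aa'}^2
\ge\frac\delta4\int_{\mathcal C_h}(q^\parallel)^2\gtrsim h\epsilon^2 .
\]
Hence $n\epsilon^2\lesssim1/h\lesssim\sqrt{T/\Lambda}$.

Second, $\pi^0$ plays each of $a$ and $a'$ on a half-ball where $p\ge\delta$. The raw
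condition in \eqref{eq:hidden} thus gives
$n\|v_a+g\|^2+n\|v_{a'}+g\|^2\lesssim1+\chi$, so $n\epsilon^2\lesssim1+\chi$. Summing
over pairs proves the bound on $\Psi_\chi$.

\emph{Regular problems: a hidden tuple.}
Fix an interior point $\theta$ of $\Theta$ and an adjacent pair with $a\ne a_0$. Let
$e$ be a unit vector parallel to the tie hyperplane, which exists because $d\ge3$.
Let $v$ vanish outside block $a$ and satisfy
$x^\top v_a=\epsilon\langle e,u-u_0\rangle$. Then $\|v\|\le2\epsilon$.

Switch on the part of $\mathcal C_h$ where $a^*=a'$ and
$\langle e,u-u_0\rangle\ge\delta/4$, and on its reflection through $u_0$. This
preserves cost. Under $\theta+v$, it gains at least a constant times $\epsilon h$ and
loses $O(h^2)$. Taking $h$ to be a small multiple of $\epsilon$ and using
\eqref{eq:identity}, we get
\[
\Delta_\rho(\theta,v)\ge r_{\theta+v,\rho}(\pi^0)\gtrsim\epsilon^2 .
\]
By \eqref{eq:deviate}, every $\rho$-feasible policy with
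$T\,r_{\theta,\rho}(\pi)\le\Lambda$ has
\[
T\,v^\top M(\pi)v\le2T\|v\|^2\,\PP_\pi(A\ne a^*)\lesssim\epsilon^2\sqrt{T\Lambda},
\qquad T\,w^\top N(\pi)w\le4T\epsilon^2 .
\]
The tuple is therefore hidden when $T\epsilon^2$ is a small multiple of
$\min\{1+\chi,\sqrt{T/\Lambda}\}$. A small enough multiple also keeps both
alternatives in $\Theta$.

\emph{The split problem.}
The fluid value is constant for $b\ge\frac12$, so Assumption~\ref{ass:budget} holds
with $\lambda^\star=0$ and $L=4$. Each action is optimal on an interval of the
support of length at least $\frac14$. The raw condition in \eqref{eq:hidden}, applied
to $\pi^0$, gives $n\|v\|^2\lesssim1+\chi$, and \eqref{eq:curv} gives
$\Delta_b(\theta,v)\lesssim\|v\|^2$. Proposition~\ref{prop:margin} also gives
$\Psi_\chi(\Lambda)\lesssim T/\Lambda^2$ for $\Lambda\le T^{1/3}$.

For the hidden tuple, let $\epsilon=\frac14\min\{1/\Lambda,\sqrt{(1+\chi)/T}\}$. Let
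$\theta$ have threshold $k=\frac12-\epsilon$, and let $x^\top v\equiv-\epsilon$, which
moves the threshold to $\frac12+\epsilon$. Both alternatives lie in $\Theta$. Under
$\theta$, every deviation from $a^*$ costs at least $\epsilon/2$. A policy with
$T\,r_{\theta,\rho}(\pi)\le\Lambda$ therefore has
\[
T\,v^\top M(\pi)v\le2\epsilon\Lambda\le1,\qquad
T\,w^\top N(\pi)w\le T\epsilon^2\le1+\chi .
\]
Finally, $\Delta_\rho(\theta,v)\ge r_{\theta+v,\rho}(\pi^0)=\epsilon^2/4$.
\end{proof}

\section{Conclusion}

Protection against a wrong baseline has a cost under the right one, and the modulus
$\Psi$ measures that cost for each context distribution. One pair-sampling rule
traces the resulting frontier under a hard budget. On regular problems it retains
the $\widetilde O(\sqrt T)$ guarantee of action-centering and has polylogarithmic
regret when the reward model is correct. With a split support, no algorithm can do
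both.

We have not optimized the factor $D^2\ell^3$, and our worst-case dependence on
dimension is weaker than that of~\cite{lym}. The frontier at budgets where
Assumption~\ref{ass:budget} fails remains open.

\section*{Ethical Considerations}

The rule concentrates randomization on users near a decision boundary, who may come
disproportionately from particular groups. Our guarantees concern total regret and
do not control how it is shared. The split example also shows that a learner tuned
for very low regret can miss a persistent allocation error.

\appendix

\section{Proof of the Confidence Lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
We use the self-normalized inequality of~\cite[Theorem~1]{aps}. Let $\phi_s$ be
predictable vectors, let $\nu_s$ be conditionally $\varsigma$-sub-Gaussian noise, and
let $W_t=\mathrm{Id}+\sum_{s\le t}\phi_s\phi_s^\top$. Then, with probability at least
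$1-\delta'$,
\[
\Big\|\sum_{s\le t}\phi_s\nu_s\Big\|_{W_t^{-1}}^2
\le\varsigma^2\big(\log\det W_t+2\log(1/\delta')\big)\qquad\text{for all }t.
\]
We take $\delta'=1/(3T)$. Since $\|d_t\|^2,\|y_t\|^2\le2$, both $\log\det V_t$ and
$\log\det U_t$ are at most $D\log(1+2T)$.

As in~\cite[Proposition~G.1]{lym}, we have $2\sigma_tY_t=d_t^\top\theta^\star+\nu_t$,
where
\[
\nu_t=2\sigma_t\Big(f(X_t)+\tfrac12\big(z(X_t,a_t^+)+z(X_t,a_t^-)\big)^\top\theta^\star+\xi_t\Big).
\]
Given the history, the context and the pair, $\nu_t$ is $2(F+2)$-sub-Gaussian. For
large $C_0$, it follows that $\|\tilde\theta_t-\theta^\star\|_{V_t}\le\beta$ for all
$t$, except with probability $\delta'$.

Let $w^\star=(\theta^\star,\gamma^\star)$ and $f^\perp(x)=f(x)-x^\top\gamma^\star$, so
that $Y_t=y_t^\top w^\star+f^\perp(X_t)+\xi_t$. The ridge hat matrix has norm at most
$1$, so
\[
\|\tilde w_t-w^\star\|_{U_t}\le\|w^\star\|+\Big\|\sum_{s\le t}y_s\xi_s\Big\|_{U_t^{-1}}
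+\Big(\sum_{s\le T}f^\perp(X_s)^2\Big)^{1/2}.
\]
Since $|f^\perp|\le2F$ and $e^u\le1+2u$ on $[0,1]$, a Chernoff bound shows that the
last sum is at most $2\chi+4F^2\log(3T)$, except with probability $\delta'$. Hence
$\|\tilde w_t-w^\star\|_{U_t}\le\beta+\sqrt{2\chi}$ for all $t$, except with
probability $2\delta'$.

On these events $w^\star$ is feasible in \eqref{eq:project}. The triangle inequality
gives $\|v\|_V\le2\beta$ and $\|w\|_U\le2\beta+2\sqrt{2\chi}$. The stated bounds follow
because $\beta^2\ge2$.

The product $\det V\det U$ doubles from one epoch to the next, so there are
$O(D\ell)$ epochs. Within an epoch, $V_{t-1}\succeq V$ and $\det V_{t-1}\le2\det V$,
which forces $V_{t-1}\preceq2V$. Since $u\le2\log(1+u)$ on $[0,2]$,
\[
\sum_{t<t^\dagger}\|d_t\|_{V^{-1}}^2\le2\sum_{t<t^\dagger}\|d_t\|_{V_{t-1}^{-1}}^2
\le4\log\det V_{t^\dagger-1}=O(D\ell).
\]
The same argument applies to $y_t$ and $U$.
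\end{proof}

\section{Proofs for the Budget Controller}\label{app:budget}

Fix an epoch. Let $c^-_\lambda(x)$ and $c^+_\lambda(x)$ be the least and greatest mean
cost of a pair that maximizes \eqref{eq:score}. The maximum score is convex and
piecewise linear in $\lambda$. So $c^-_\lambda(x)$ is nonincreasing and
right-continuous, has left limit $c^+_\lambda(x)$, and vanishes for large $\lambda$.
The least price $\lambda_t$ in Section~\ref{sec:control} therefore exists. If it is
positive, $b_t$ lies between the sample means of $c^-_{\lambda_t}$ and
$c^+_{\lambda_t}$, so the required mixture exists.

\begin{proof}[Proof of Lemma~\ref{lem:pace}]
Let $\kappa_t=\bar b_t-b_t$. This is zero in the first round of an epoch, and equals
$\Cost(\pi_t)-\widehat\Cost(\pi_t)$ in the other rounds.

Condition on the history at the start of an epoch. The functions $c^\pm_\lambda$ are
then fixed, and the subsequent contexts are i.i.d., whether or not the epoch has
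ended. Write $c^\pm_\lambda(x)=\int_0^1\one\{c^\pm_\lambda(x)>u\}\,du$. For each $u$
and each sign, these sets are nested in $\lambda$. By the
Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart}, the largest sampling error
over such a family, from $j$ observations, exceeds $h$ with probability at most
$2e^{-2jh^2}$. Its second moment is thus at most $1/j$.

By Jensen's inequality in $u$, the largest error in mean cost over all $\lambda$ and
both signs has second moment at most $2/j$. This error dominates $|\kappa_t|$ in
round $j+1$ of the epoch. Summing over $j\le T$ and over epochs gives
\[
\E\sum_{t<t^\dagger}\kappa_t^2\lesssim D\ell^2 .
\]

The target rate satisfies $b_1=\rho$ and, for $t<t^\dagger$,
\[
b_{t+1}=b_t-\frac{c(X_t,A_t)-\Cost(\pi_t)+\kappa_t}{T-t}.
\]
The terms $c(X_t,A_t)-\Cost(\pi_t)$ are martingale differences bounded by $1$. Also
$\sum_{s<t}(T-s)^{-2}\le2/(T-t+1)$. Using orthogonality for the martingale and
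Cauchy--Schwarz for the $\kappa_s$, we obtain
\begin{equation}\label{eq:rate}
\E\,(b_{t\wedge t^\dagger}-\rho)^2\lesssim\frac{D\ell^2}{T-t+1}\qquad(t\le T).
\end{equation}
Summing over $t$ and using $\bar b_t=b_t+\kappa_t$ proves the first bound.

Suppose $T+1-t^\dagger\ge k\ge2/\rho$. Then $t^\dagger<T$, so $B_{t^\dagger}<1$ and
$b_{t^\dagger}<\rho/2$. By \eqref{eq:rate} at $t=T+1-k$, this event has probability
$\lesssim D\ell^2/k$. Summing over $k$ proves the second bound.

Finally, $\bar b_t$ is the conditional mean of the charge $B_t-B_{t+1}$. Hence
\[
\E\sum_{t<t^\dagger}(\rho-\bar b_t)=\E\big[B_{t^\dagger}-(T+1-t^\dagger)\rho\big]
\le1+\E\,|b_{t^\dagger}|,
\]
because either $B_{t^\dagger}<1$, or $t^\dagger=T$ and $B_T=b_T$. Equation
\eqref{eq:rate} at $t=T$ proves the third bound.
\end{proof}

\end{document}
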